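# Data Dispersion under Adaptive Arrivals and Departures: Deterministic Dynamic Rounding with Near-Sampling Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Network-aware federated learning prescribes *fractions* of data to offload, and the network must turn them into actual data points. Independent sampling does this well once, but its guarantees fail when later departures depend on the outcome. We show that these guarantees can be maintained against a fully adaptive environment, up to polylogarithmic factors. Consider at most $D$ data points at a time, a changing fractional plan $p$, and any family of test sets $H$ with code lengths $\kappa(H)\ge\ln D$. We give a deterministic algorithm that maintains a 0/1 vector $x$ with
$$\big|\sqrt{x(H)}-\sqrt{p(H)}\big|=O\big(\log^2\!D\,\sqrt{\kappa(H)}\big)$$
for all $H$ at all times. It makes an amortized $O(\log D)$ changes per unit change of the plan and $O(\log^2D)$ per departure, however many test sets there are. Accuracy and recourse are worst-case optimal up to polylogarithmic factors. We also obtain dynamic vector balancing in every norm, within a polylogarithmic factor of the Gaussian average and with dimension-free recourse. For $N$ devices, our losses are polylogarithmic if a point may be used by several devices or by none, and $(DN)^{o(1)}$ if each point must be used exactly once. The results bound data transfers. The algorithms do not run in polynomial time.

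## I. Introduction

Federated learning (FedL) trains a model on data held by many devices, and it slows down when their datasets differ. Moving data between devices is a direct remedy [2], [3]. Parallel successive learning (PSL), due to Hosseinalipour *et al.* [1], builds this *data dispersion* into a system where data keeps arriving and departing.

The optimizer of PSL returns continuous offloading ratios. Which points should realize them is settled by a heuristic, and [1, Remark 1] leaves the effect of that choice open. We study the question behind that remark:

> *Can a changing fractional plan be realized with few transfers, so that every dataset is always as representative as a fresh random sample, even when the environment reacts to the placement?*

### A. Related Work

Independent randomized rounding [4] solves the static problem. If the updates are fixed in advance, one random threshold per point solves the dynamic problem too.

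Much less is known for adaptive updates. The closest work is by Gupta *et al.* [5]. For vectors in $[-1,1]^M$, they maintain signs of discrepancy $O(\sqrt M)$ with amortized recourse $O(M\log D)$. For a set system, $M$ is the number of sets, so once $M\ge D$ this is no better than starting over after every update. Later variants also have dimension-dependent recourse [6]. Polylogarithmic recourse is known for graph structures, such as edge orientations [5], [7] and matchings [8].

For general packing and covering constraints, *fractional* solutions with small movement can be maintained [9]. The rounding framework of [10] assumes a non-adaptive adversary, and its authors show that their type of scheme fails against an adaptive one. In insertion-only streams, the robustness of random sampling is governed by the Littlestone dimension [11], which can be infinite for classes of VC dimension one.

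### B. Shortcomings of Random Dispersion and Solution Overview

*1) Limitations of random dispersion:* An environment that sees the sample can delete the sampled members of one class. Resampling everything every $\sqrt D$ updates limits the damage, but costs order $\sqrt D$ transfers per update and does not protect small classes. Repairing one class may damage the many classes that overlap it.

*2) Our approach:* We treat the rounding error as a vector that may only shrink. A minimax potential anticipates all future repairs, and pays for one unit of damage with one unit of shrinking. The main step is to show that this potential is initially small for a random error vector. We do so by a Gaussian decoupling argument whose loss does not compound with the depth of the game. A hierarchy of such error vectors then gives an integral solution. The one-for-one rate keeps costs from multiplying along the hierarchy.

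The ingredients we borrow are minimax potentials [12], peeling layers by contraction [13], pruning [14], and rebuilding at geometric scales [15].

### C. Summary of Contributions

- We prove a deterministic dynamic rounding theorem for arbitrary set systems with polylogarithmic recourse (Theorem 1). The error on each set scales with its *current* planned mass. To our knowledge, no such recourse bound was known against adaptive updates, even for $D$ sets and uniform error $\widetilde O(\sqrt D)$.
- We derive dynamic balancing in any norm, and near-optimal dynamic discrepancy for halfspaces in fixed dimension (Corollaries 1 and 2).
- We realize arbitrary dispersion plans over $N$ devices, with polylogarithmic loss when the number of copies of a point may vary (Corollary 3) and subpolynomial loss for exact partitions (Theorem 2). We then bound the resulting dissimilarity of the local losses (Proposition 2).

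## II. System Model

**The model in a nutshell.** The environment changes the data and the fractional plan. A coordinator then decides which points a device holds, and pays for each decision it changes. We begin with one device, or equivalently a split between two.

### A. Plans and Their Realization

At time $t$ a set $\mathcal D_t$ of items is present, with $\mathcal D_0=\emptyset$ and $|\mathcal D_t|\le D$. We take $D\ge64$ and write $\lambda=\lceil\log_2D\rceil+1$. The letter $C$ denotes absolute constants.

In each step the environment may add items, remove items, and choose a plan $p^t\in[0,1]^{\mathcal D_t}$. It sees the entire state of the algorithm. The algorithm then chooses $x^t\in\{0,1\}^{\mathcal D_t}$. A returning point counts as a new item, and new items have previous values $0$. The *plan variation* and the *recourse* are
$$\mathsf V=\sum_t\sum_{i\in\mathcal D_t}|p_i^t-p_i^{t-1}|,\qquad \mathsf R=\sum_t\sum_{i\in\mathcal D_t}|x_i^t-x_i^{t-1}|.$$
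Let $\mathsf E$ be the number of departures. For a vector $z$, let $z(H)$ be its sum over the present members of $H$.

### B. Data Heterogeneity and Test Sets

PSL describes a dataset by disjoint strata. We allow any family $\mathcal H$ of overlapping test sets, such as labels, regions of feature space, or level sets of gradients. The coordinator knows which present items belong to each set.

**Assumption 1 (Code Lengths).** Each $H\in\mathcal H$ has a length $\kappa(H)\ge\ln D$. For every set $P$ of items that can be present together,
$$\sum_Ae^{-\kappa_P(A)}\le1,\qquad \kappa_P(A)=\inf\{\kappa(H):H\cap P=A\},$$
where $A$ ranges over the distinct nonempty sets $H\cap P$.

A finite family may use $\kappa=\ln(D|\mathcal H|)$. A family of VC dimension $v\ge1$ may use $\kappa=v\ln(D+1)$.

By the Chernoff and union bounds, fresh independent rounding of $p$ satisfies
$$\big|\sqrt{x(H)}-\sqrt{p(H)}\big|\le C\sqrt{\kappa(H)}\quad\text{for all }H\in\mathcal H\tag{1}$$
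with probability at least $1/2$. This is our benchmark.

## III. Analysis of Dynamic Rounding

A *shrinking* of a vector $y$ replaces it by $y'$, where each $y_i'$ lies between $0$ and $y_i$. Its size is $\|y-y'\|_1$. For a vector $\chi$, let $\|y\|_\chi=\sum_{i:\chi_i\ne0}|y_i|$. Let $\xi_S$ have independent uniform signs on $S$ and zeros elsewhere.

**Lemma 1 (Protecting a Random Error Vector).** *Let $|P|\le D$ and $1\le B\le D^3$. Let $\mathcal X\subseteq\{-1,0,1\}^P$ have lengths $\kappa(\chi)\ge\ln D$ with $\sum_\chi e^{-\kappa(\chi)}\le1$. There is a convex function $\Phi:\mathbb R^P\to[0,\infty)$ with the following properties.*

*(a) Start from any $y^0\in[-1,1]^P$, and let an adversary force at most $2D$ shrinkings. A deterministic strategy responds with shrinkings of its own, initially and after each forced one. After every response,*
$$|\langle\chi,y\rangle|\le15\sqrt{B\,\kappa(\chi)\,\|y\|_\chi}\quad\text{for all }\chi\in\mathcal X.\tag{2}$$
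*At all times, the total size of the responses is at most $\Phi(y^0)$ plus the total size of the forced shrinkings.*

*(b) For every $S\subseteq P$, $\ \mathbb E\,\Phi(\xi_S)\le\lambda(4|S|+1)/B$.*

*Proof.* See Appendix A. ∎

**Theorem 1 (Dynamic Rounding against Adaptive Updates).** *Under Assumption 1, there is a deterministic online algorithm such that, for every environment,*
$$\big|\sqrt{x^t(H)}-\sqrt{p^t(H)}\big|\le C\lambda^2\sqrt{\kappa(H)}\quad\text{for all }t\text{ and all }H\in\mathcal H,\tag{3}$$
*and, up to any time,*
$$\mathsf R\le C\lambda\,\mathsf V+C\lambda^2\,\mathsf E.\tag{4}$$
*If the items leaving in step $t$ are exactly the present members of some $H\in\mathcal H$, their contribution to $\mathsf E$ may be replaced by $p^{t-1}(H)+\lambda^4\kappa(H)$.*

*Proof.* See Appendix B. ∎

**Main takeaways.** Bound (3) is the benchmark (1) with an extra factor $\lambda^2$. It gives
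$$|x(H)-p(H)|\le C\big(\lambda^2\sqrt{\kappa(H)\,p(H)}+\lambda^4\kappa(H)\big).$$
The guarantee therefore tightens as a class becomes rare, even if the environment chooses its survivors. The recourse bound involves neither the family $\mathcal H$ nor any factor depending on the time horizon.

**Proposition 1 (Near-Optimality).** *(i) Let $D=bs$, where $s$ is a power of two. There is a family with $\kappa\le Cb\lambda$ such that, for $p\equiv1/2$, every $x$ has error at least $\sqrt b/16$ in (3) on some set. (ii) For large $D$, there is a one-set family on which every algorithm satisfying (3) can be forced to have $\mathsf R\ge\mathsf V/2$.*

**Corollary 1 (Balancing in Any Norm).** *Give each item a vector $v_i$ in a normed space. Suppose that $\mathbb E\|\sum_{i\in\mathcal D_t}g_iv_i\|\le\Gamma$ at all times, where the $g_i$ are independent standard Gaussians. A deterministic algorithm with recourse (4) maintains*
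$$\Big\|\sum_{i\in\mathcal D_t}(x_i^t-p_i^t)v_i\Big\|\le C\lambda^3\,\Gamma .$$

For $p\equiv1/2$ and $v_i\in[-1,1]^M$, this gives $\ell_\infty$ discrepancy $O(\lambda^3\sqrt{D\log(2M)})$ with amortized recourse $O(\log^2D)$. When $M=D$, the discrepancy is optimal up to logarithms, and the recourse bound of [5] is $O(D\log D)$. When $D\gg M$, the algorithm of [5] has smaller discrepancy than ours.

Combining Theorem 1 with stratification beats independent sampling on low-dimensional data.

**Corollary 2 (Halfspaces).** *Fix $r\ge2$. Under adaptive arrivals and departures of points in $\mathbb R^r$, a deterministic algorithm splits the points between two devices so that their counts in every halfspace differ by $O_r(\lambda^{5/2}D^{1/2-1/(2r)})$. It makes $O(\lambda^3)$ amortized transfers per update.*

The exponent of $D$ is optimal even for static point sets, by Alexander's lower bound [16, Ch. 6]. Proposition 1 and both corollaries are proved in Appendix C.

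## IV. Network-Aware Data Dispersion

Now let there be $N\ge2$ devices. Point $i$ has a plan $p_i$, which is a probability vector over the devices. In PSL, this is the row of the dispersion matrix belonging to the point's owner. Let $x_{in}=1$ if device $n$ trains on point $i$, and write $x_n(H)=\sum_{i\in H}x_{in}$, with $p_n(H)$ defined likewise. The sums defining $\mathsf V$ and $\mathsf R$ now also run over devices, so each arrival adds $1$ to $\mathsf V$. Put $\Lambda=\log_2(DN)$. We seek
$$\big|\sqrt{x_n(H)}-\sqrt{p_n(H)}\big|\le a\sqrt{\kappa(H)+\ln N}\quad\text{for all }n,H\text{ at all times}.\tag{5}$$

**Corollary 3 (Dispersion with a Variable Number of Copies).** *Under Assumption 1, a deterministic algorithm maintains (5) with $a=C\Lambda^2$ and $\mathsf R\le C\Lambda\mathsf V+C\Lambda^7\mathsf E$. Each point is used by at most $C\Lambda^5$ devices, and possibly by none.*

**Theorem 2 (Exact Partitions).** *Under Assumption 1, a deterministic algorithm assigns every point to exactly one device and maintains (5) with $a=2^{C\sqrt\Lambda}$ and $\mathsf R\le2^{C\sqrt\Lambda}(\mathsf V+\mathsf E)$.*

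*Proofs.* See Appendix D. ∎

We next translate (5) into a learning guarantee. Let $f(\mathbf w,d)\ge0$ be twice continuously differentiable in $\mathbf w$, with $\|\nabla f\|\le G$ and $\|\nabla^2f\|\le\beta$. Let $\mathcal H$ consist of the superlevel sets of $d\mapsto u^\top\nabla f(\mathbf w,d)$ and $d\mapsto u^\top\nabla^2f(\mathbf w,d)u$, over all $\mathbf w$ and unit $u$. Assume that $\mathcal H$ has finite VC dimension $v\ge1$, and let $A$ be the resulting right side of (5).

Let $F$ be the average loss over all present points, and let $F_n$ be the average over the points used by device $n$.

**Proposition 2 (Dissimilarity and Model Tracking).** *Use the plan $p_{in}=q_n$, and suppose that $q_n|\mathcal D_t|\ge\bar D\ge4A^2$ for every $n$ whenever training takes place. At those times, for all $\mathbf w$,*
$$\|\nabla F_n-\nabla F\|\le\frac{10GA}{\sqrt{\bar D}},\qquad\|\nabla^2F_n-\nabla^2F\|\le\delta:=\frac{10\beta A}{\sqrt{\bar D}}.$$
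*Hence [1, Assumption 2] holds with $\zeta_1=1$ and $\zeta_2=100G^2A^2/\bar D$.*

*Suppose also that the loss drifts between aggregations by $F^{(k+1)}-F^{(k)}\le\Delta^{(k)}$, with $\Delta^{(k)}\ge0$. Then one exact global gradient and one local minimization per aggregation give*
$$\frac1K\sum_{k=0}^{K-1}\|\nabla F^{(k)}(\mathbf w^{(k+1)})\|^2\le\frac{18\delta}{K}\Big(F^{(0)}(\mathbf w^{(0)})+\sum_{k=0}^{K-2}\Delta^{(k)}\Big).$$

*Proof.* See Appendix E. ∎

**Main takeaways.** In PSL, the dissimilarity constants are assumptions about the data. Here the network enforces them, at the level that VC theory gives for i.i.d. data up to the factor $a$. Arrivals and departures may depend on both the deployed model and the placement.

## V. Conclusion

We showed that the concentration guarantees of independent rounding can be maintained deterministically under adaptive updates, with polylogarithmic loss and recourse. Three questions remain unresolved here: whether this can be done in polynomial time, whether Theorem 2 holds with polylogarithmic factors, and whether discrepancy $O(\sqrt M)$ for $D\gg M$ is possible with polylogarithmic recourse against adaptive updates.

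## Appendix A: Proof of Lemma 1

### A. The potential

A *move* $\alpha$ is either a pass or a *challenge* $(\chi,h,s)$. Here $\chi\in\mathcal X$, $s=\pm1$, and the *height* $h$ is a power of two in $[1,D]$. There are at most $\lambda$ heights. A pass has price $c(\alpha)=0$, and a challenge has price
$$c(\alpha)=11Bh^2\kappa(\chi).$$

A *history* $\pi$ is a sequence of at most $T=4D$ moves. Its last move has an integer vector $a(\pi)$. For a pass, $a(\pi)=0$. For a challenge, $a(\pi)$ is $sh\chi$, set to zero on the supports of all earlier challenges **of the same height**.

Let $\operatorname{clip}$ project each coordinate onto $[-1,1]$. Put $\mathcal C_\pi=\{(0,0)\}\subset\mathbb R^P\times\mathbb R$ when $|\pi|=T$. For shorter histories, define
$$\mathcal B_\pi=\operatorname{conv}\bigcup_\alpha\big\{(a(\pi\alpha)+\phi,\ c(\alpha)+c):(\phi,c)\in\mathcal C_{\pi\alpha}\big\},$$
$$\mathcal C_\pi=\{(\operatorname{clip}\psi,\ c):(\psi,c)\in\mathcal B_\pi\}.$$
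These sets are compact and contain $(0,0)$. Define
$$\Phi_\pi(y)=\max_{(\phi,c)\in\mathcal C_\pi}\big[\langle\phi,y\rangle-c\big],\qquad\Psi_\pi(y)=\max_{(\psi,c)\in\mathcal B_\pi}\big[\langle\psi,y\rangle-c\big].$$
Each $\Phi_\pi$ is convex, nonnegative, and 1-Lipschitz in $\ell_1$. Moreover,
$$\Psi_\pi(y)=\max_\alpha\big[\langle a(\pi\alpha),y\rangle-c(\alpha)+\Phi_{\pi\alpha}(y)\big].\tag{6}$$
We take $\Phi=\Phi_\emptyset$.

### B. Proof of (a)

We first claim that every $y$ has a shrinking $y'$ with
$$\Psi_\pi(y')+\|y-y'\|_1\le\Phi_\pi(y).\tag{7}$$On the box of shrinkings, $\|y-y'\|_1$ is affine in $y'$. By the minimax theorem, the minimum of the left side of (7) equals
$$\max_{(\psi,c)\in\mathcal B_\pi}\Big[\sum_i\min(\psi_iy_i,|y_i|)-c\Big].$$
Since $\min(\psi_iy_i,|y_i|)\le\operatorname{clip}(\psi_i)\,y_i$, the claim follows.

The strategy keeps a history $\pi$, initially empty. A response runs as follows.

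1. Replace $y$ by a shrinking that satisfies (7).
2. If some challenge $\alpha=(\chi,h,s)$ has $sh\langle\chi,y\rangle>c(\alpha)+2\|y\|_\chi$, append it to $\pi$, set $y$ to zero on the support of $\chi$, and return to step 1.
3. Otherwise append a pass and stop.

Each challenge zeroes at least one nonzero coordinate, and zeros persist. There are thus at most $D$ challenges and $2D+1$ passes, so $T$ moves suffice.

In step 2, $y$ already vanishes on the supports of earlier challenges. Hence $\langle a(\pi\alpha),y\rangle=sh\langle\chi,y\rangle$. Let $y''$ be the result of that step. The Lipschitz property and (6) give
$$\Phi_{\pi\alpha}(y'')\le\Phi_{\pi\alpha}(y)+\|y\|_\chi\le\Psi_\pi(y)-\|y\|_\chi .$$
In step 3, (6) gives $\Phi_{\pi\alpha}(y)\le\Psi_\pi(y)$.

So a response lowers the current potential $\Phi_\pi(y)$ by at least its size, while a forced shrinking raises it by at most its size. The potential is nonnegative, which proves the size bound.

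It remains to prove (2). Let $\mu=\|y\|_\chi\le D$ and $\kappa=\kappa(\chi)$. When a response stops,
$$|\langle\chi,y\rangle|\le11Bh\kappa+2\mu/h\quad\text{for every height }h.$$
If $\mu\ge B\kappa$, choose the largest height $h\le\sqrt{\mu/(B\kappa)}$, which gives (2). Otherwise $|\langle\chi,y\rangle|\le\mu\le\sqrt{B\kappa\mu}$.

### C. Proof of (b)

We use the Sudakov–Fernique inequality with arbitrary means [17]: if Gaussian vectors $X,Y$ satisfy $\mathbb EX_u=\mathbb EY_u$ and $\operatorname{Var}(X_u-X_{u'})\le\operatorname{Var}(Y_u-Y_{u'})$ for all $u,u'$, then $\mathbb E\max X_u\le\mathbb E\max Y_u$. It extends to our compact index sets by continuity.

Let $g,g_1,\dots,g_T$ be independent vectors with i.i.d. $N(0,\gamma^2)$ entries on $S$ and zeros elsewhere. Here $\gamma=1/\mathbb E|N(0,1)|$, so $\gamma^2<1.6$. For $\pi=(\alpha_1,\dots,\alpha_t)$, put
$$Z_\pi=\sum_{\tau=1}^t\Big[\sqrt5\,\langle a(\alpha_1\cdots\alpha_\tau),g_\tau\rangle-c(\alpha_\tau)\Big],\qquad U_t=\mathbb E\max_{|\pi|=t}\big[Z_\pi+\Phi_\pi(g)\big].$$
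Conditioning on the signs of $g$ and applying Jensen's inequality gives $\mathbb E\Phi(\xi_S)\le U_0$.

**Decoupling.** We show that $U_t\le U_{t+1}$. The quantity $U_t$ is the expected maximum of
$$Z_\pi+\langle\operatorname{clip}\psi,g\rangle-c$$
over $|\pi|=t$ and $(\psi,c)\in\mathcal B_\pi$. Clipping contracts Euclidean distances on $S$, and $g$ is independent of the $Z_\pi$. By Sudakov–Fernique, removing the clip does not decrease the expected maximum.

The resulting expression is affine in $(\psi,c)$, so we may drop the convex hull in $\mathcal B_\pi$. Therefore
$$U_t\le\mathbb E\max_{\pi,\ \alpha,\ (\phi,c)\in\mathcal C_{\pi\alpha}}\big[Z_\pi+\langle a(\pi\alpha)+\phi,g\rangle-c(\alpha)-c\big].\tag{8}$$

Take two indices in (8) and one coordinate. Their vectors $a$ differ there by an integer $k$, and their vectors $\phi$ differ by some $\theta\in[-2,2]$. Since $|k|\le k^2$,
$$(k+\theta)^2\le k^2+4|k|+\theta^2\le5k^2+\theta^2.$$
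A second use of Sudakov–Fernique therefore lets us replace $\langle a(\pi\alpha),g\rangle$ in (8) by $\sqrt5\langle a(\pi\alpha),g_{t+1}\rangle$. The result is $U_{t+1}$.

**Bounding the decoupled process.** We are left with $U_T=\mathbb E\max_\pi Z_\pi$. Split $Z_\pi=\sum_hZ^h_\pi$ according to height.

The term $Z_\pi^h$ depends only on the times, tests, and signs of the height-$h$ challenges. Their vectors have disjoint supports, so
$$\operatorname{Var}Z_\pi^h\le5\gamma^2h^2|S|\le8h^2|S|.$$
Also $e^{-11\kappa}\le D^{-10}e^{-\kappa}$. Summing over all possible lists of height-$h$ challenges gives
$$\sum_{\text{lists}}e^{-11\sum\kappa(\chi)}\le(1+2D^{-10})^{4D}\le e^{8D^{-9}}.$$
Apply $\mathbb E\max_uX_u\le\eta^{-1}\ln\sum_u\mathbb Ee^{\eta X_u}$ to these lists, with $\eta=1/(Bh^2)$. We obtain
$$\mathbb E\max_\pi Z_\pi^h\le\frac{4|S|}{B}+8Bh^2D^{-9}\le\frac{4|S|+1}{B},$$
where the last step uses $h\le D$, $B\le D^3$ and $D\ge8$. Summing over the heights proves (b). ∎

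## Appendix B: Proof of Theorem 1

Let $\operatorname{fr}(z)=\sum_i\min(z_i,1-z_i)$. Set $\epsilon=1/(16\lambda)$ and $B=36\lambda/\epsilon=576\lambda^2$, which is at most $D^3$.

**One rounding step.** Suppose $\operatorname{fr}(z)\le m$, with $m\ge1$. Apply Lemma 1 to the set $P$ of present items and the indicators of the nonempty sets $H\cap P$, with lengths $\kappa_P$.

Let $X,X'$ be independent randomized roundings of $z$, and let $S=\{i:X_i\ne X_i'\}$. Given $S$, the vector $X-X'$ is distributed as $\xi_S$. Also $\mathbb E|S|=\mathbb E\|X-z\|_1\le2m$. By convexity and Lemma 1(b),
$$\mathbb E\Phi(X-z)\le\mathbb E\Phi(X-X')\le9\lambda m/B=\epsilon m/4 .$$
By Markov's inequality, some 0/1 vector $X$ satisfies
$$\Phi(X-z)\le\epsilon m,\qquad\|X-z\|_1\le8m.\tag{9}$$

**The algorithm.** Let $J=\lceil\log_2D\rceil$. We maintain vectors $z_J,\dots,z_0$ with entries in $[0,1]$, related by
$$z_{j-1}=z_j+y_j .$$
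New coordinates start at zero in all of them. The output $x$ is a nearest 0/1 vector to $z_0$.

To *reset level $j$*, choose $X$ satisfying (9) with $z=z_j$ and $m=2^j$. Set $y_j=X-z_j$, start a new run of Lemma 1(a), and make its initial response.

An *update* occurs whenever an item departs or $\|p-z_J\|_1\ge1$. The number $u$ of updates is at most $\mathsf V+\mathsf E$. An update has two stages.

1. *Propagation.* Set $z_J=p$. Then, for $j=J,\dots,1$, zero the departed coordinates of $y_j$, and project each other coordinate onto $[-z_{j,i},\,1-z_{j,i}]$, using the new $z_j$. This is a forced shrinking. Respond by Lemma 1(a), and set $z_{j-1}=z_j+y_j$. Call the $\ell_1$ change of $z_j$ on present items during this stage its *movement*.
2. *Resets.* Level $j$ has *expired* if, since its last reset, $z_{j-1}$ has total movement above $2^{j-2}$ or $2^j$ updates have occurred. If any level has expired, take the largest such $j$ and reset levels $j,j-1,\dots,1$ in order. We say that $j$ *triggers* these resets.

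**The resets are valid.** Always $\operatorname{fr}(z_J)\le2^J$. If level $j$ is unexpired or has just been reset, then $z_{j-1}$ is within $\epsilon2^j+2^{j-2}\le2^{j-1}$ of a 0/1 vector. Hence (9) applies whenever it is needed, and $\|x-z_0\|_1\le1$ after each update. Each run of Lemma 1 sees at most $2^j\le2D$ forced shrinkings.

**Accuracy.** Since $|y_{j,i}|\le z_{j,i}+z_{j-1,i}$, inequality (2) gives
$$|z_{j-1}(H)-z_j(H)|\le15\sqrt{B\kappa(H)}\Big(\sqrt{z_{j-1}(H)}+\sqrt{z_j(H)}\Big).$$
Thus $|\sqrt{z_{j-1}(H)}-\sqrt{z_j(H)}|\le15\sqrt{B\kappa(H)}$. Sum this over the levels, and use $\|p-z_J\|_1\le1$ and $\|x-z_0\|_1\le1$. This proves (3) for $x$, and also for every $z_j$.

**Recourse.** Let $W_j$ be the total movement of $z_j$ so far, and let $W=\max_jW_j$. Then $W_J\le\mathsf V$.

Consider one present coordinate during propagation. Suppose $z_{j,i}$ changes from $z$ to $z^+$, and the projection changes $y_{j,i}$ from $y$ to $\tilde y$. The point $z^++\tilde y$ is the projection of $z^++y$ onto $[0,1]$, and $z+y\in[0,1]$. Therefore
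$$|(z^++\tilde y)-(z+y)|+|\tilde y-y|=|z^+-z|.\tag{10}$$
So each unit of projection removes one unit from the movement passed down. By Lemma 1(a), it adds at most one unit to the responses. Departures force total shrinking at most $\mathsf E$ at each level. If level $j$ has been reset $\nu_j$ times, we conclude that
$$W_{j-1}\le W_j+\mathsf E+\epsilon2^j\nu_j.\tag{11}$$

Let $e_j$ be the number of times that level $j$ has triggered resets. The expiry rule gives $2^je_j\le4W+u$. Since $\nu_j=\sum_{j'\ge j}e_{j'}$, we have $2^j\nu_j\le8W+2u$. Summing (11) over at most $\lambda$ levels yields
$$W\le\mathsf V+\lambda\mathsf E+W/2+u/8 .$$
Hence $W\le C(\mathsf V+\lambda\mathsf E)$.

By (9), $\|y_j\|_1\le8\cdot2^j$ at all times. Resets triggered by $j$ therefore move $z_0$ by at most $32\cdot2^j$. The output changes only at updates and stays within $1$ of $z_0$. Consequently
$$\mathsf R\le2u+W_0+32\sum_j2^je_j\le C\lambda(\mathsf V+\lambda\mathsf E).$$

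Finally, suppose that the departing items are the present members of some $H\in\mathcal H$. They cause one update. At level $j$, their removal forces a shrinking of size at most $z_j(H)+z_{j-1}(H)$. By the accuracy bound for these vectors, this is at most $C(p^{t-1}(H)+\lambda^4\kappa(H))$. Using this bound in (11) proves the last assertion. ∎

## Appendix C: Proofs of Proposition 1 and Corollaries 1 and 2

**Proposition 1.** (i) Split the items into $b$ blocks of size $s$, and fix an $s\times s$ Hadamard matrix. In each block, a test set takes either nothing or one sign class of one row. There are at most $(2s+1)^b$ test sets, so we may take $\kappa\le Cb\lambda$.

On each block, $x-p$ has Euclidean norm $\sqrt s/2$. By orthogonality, its inner product with some row has magnitude at least $\sqrt s/2$. So some sign class has deviation at least $\sqrt s/4$ in magnitude. At least half of the blocks give deviations of the same sign. Their union $H$ has $|x(H)-p(H)|\ge b\sqrt s/8$. Divide by $\sqrt{x(H)}+\sqrt{p(H)}\le2\sqrt{bs}$.

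(ii) Test only the set $H$ of all $D$ items, with $\kappa=\ln D$, and alternate between the plans $p\equiv0$ and $p\equiv1$. For large $D$, (3) forces $x(H)$ to alternate between values at most $D/16$ and at least $9D/16$. ∎

**Corollary 1.** Appendix B may use a different family of tests at each reset. At a reset, let $Q\subset\mathbb R^P$ consist of the vectors $(\ell(v_i))_{i\in P}$, with $\ell$ in the dual unit ball. Its Gaussian width is at most $\Gamma$.

By Talagrand's theorem [18], $Q$ lies in the closed convex hull of $0$ and vectors $q_1,q_2,\dots$ with
$$\|q_k\|_2\le C\Gamma/\sqrt{\ln(k+1)}.$$
Use as tests the nonempty sets $\{i:\pm q_{k,i}>\tau\}$ for $\tau>0$. There are at most $D$ for each $k$. Give them length $\kappa_k=\ln D+2\ln(k+1)$, keeping the smallest length for a repeated set. The hypotheses of Lemma 1 hold.

Integrating (2) over $\tau$ and applying Cauchy–Schwarz to the sorted entries of $q_k$ gives
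$$|\langle q_k,y_j\rangle|\le C\sqrt{B\kappa_k}\int_0^\infty\!\sqrt{\#\{i:|q_{k,i}|>\tau\}}\,d\tau\le C\sqrt{B\kappa_k\lambda}\,\|q_k\|_2\le C\lambda^2\Gamma .$$
Thus $\|\sum_iy_{j,i}v_i\|\le C\lambda^2\Gamma$ at each level. The differences $p-z_J$ and $x-z_0$ contribute at most $2\max_i\|v_i\|\le C\Gamma$. Sum over the levels. ∎

**Corollary 2.** We use the Chazelle–Welzl matching theorem [16, Ch. 5]. Any $m$ points in $\mathbb R^r$ have a matching, missing at most one point, such that every halfspace separates $O_r(m^{1-1/r})$ of its pairs.

Maintain blocks of points by a binary counter. At insertion number $k$, let $2^j$ be the largest power of two dividing $k$. Merge into one block all present points whose latest insertion was among the last $2^j$, and match them afresh. When a matched point departs, reinsert its partner. Every $D$ arrivals and departures, restart and reinsert all present points.

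There is at most one block for each capacity $2^j\le2D$. So $O(\lambda)$ points are unmatched, and each halfspace separates $O_r(D^{1-1/r})$ pairs. Each update creates and destroys $O(\lambda)$ pairs, amortized.

Apply Theorem 1 to the ordered pairs with $p\equiv1/2$, letting $x$ decide which endpoint goes to the first device. Each halfspace supplies two test sets: the pairs with only their first endpoint inside it, and those with only their second. We may take $\kappa=O(r\lambda)$. Up to the unmatched points, the imbalance on the halfspace is twice the difference of the two deviations. Bounds (3) and (4) now give the claim. ∎

## Appendix D: Proofs of Corollary 3 and Theorem 2

**Corollary 3.** Apply Theorem 1 to the at most $DN$ pairs $(i,n)$. Test the sets $H\times\{n\}$ with length $\kappa(H)+\ln(2N)$. Also test the sets $\{i\}\times\{1,\dots,N\}$ with length $\ln(2DN)$. Assumption 1 holds.

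The first tests give (5). The second have planned mass $1$, which bounds the number of copies. Process departures one point at a time. By the last assertion of Theorem 1, each counts as $O(\Lambda^5)$ in (4). ∎

**Theorem 2.** We adapt Appendix B. Use Lemma 1 with $L=DN^2$ in place of $D$, and define $\lambda$ accordingly. Set
$$J=\lceil\sqrt{\log_2L}\,\rceil,\qquad\rho=L^{1/J}\ge2,\qquad\epsilon=\frac1{16\rho},\qquad B=\frac{36\lambda}{\epsilon}\le L^3.$$
Each $z_j$ now gives every point a probability vector. Let $\operatorname{fr}(z)=\sum_i(1-\max_nz_{in})$. The output assigns each point to a largest entry of its row in $z_0$.

*Flows.* A coordinate of $y_j$ is indexed by a point and a pair of devices $n<n'$. It records a signed flow of that point from $n$ to $n'$. Applying these flows to $z_j$ produces $z_{j-1}$.

For each nonempty trace of a set $H$ and each device $n$, let $\chi_{H,n}$ measure the net flow of members of $H$ into $n$. Give it length $\kappa_P(H\cap P)+2\ln N$, where $P$ is the set of points present at the reset. These tests meet the hypotheses of Lemma 1.

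*Rounding.* Suppose $\operatorname{fr}(z)\le m$, with $m\ge1$. Draw devices $c_i,c_i'\sim z_i$ independently. Let $y$ send flow $z_{in}$ from each $n\ne c_i$ to $c_i$. This makes the assignment integral.

Given $(c_i)$, the vector $y$ is the conditional expectation of the vector of unit flows from $c_i'$ to $c_i$. Given the unordered pairs $\{c_i,c_i'\}$, the latter is distributed as $\xi_S$, where
$$\mathbb E|S|=\mathbb E\|y\|_1=\sum_i\Big(1-\sum_nz_{in}^2\Big)\le2m .$$
As in (9), some outcome has $\Phi(y)\le\epsilon m$ and $\|y\|_1\le8m$. Level $j$ is reset with $m=\rho^j$.

*Updates.* A new point receives its plan at every level. The forced shrinking removes the flows of departed points. It also caps each flow out of device $n$ at the new value of $z_{j,in}$. Level $j$ expires when $z_{j-1}$ has total movement above $\rho^{j-1}/2$, or after $\lceil\rho^j\rceil$ updates.

An unexpired level has $\operatorname{fr}(z_{j-1})\le\epsilon\rho^j+\rho^{j-1}/2\le\rho^{j-1}$. So all resets are valid, and $\|x-z_0\|_1\le2$.

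*Accuracy.* For each point, a device has only outgoing flow or only incoming flow. Outgoing flow is at most $z_{j,in}$, and incoming flow is at most $z_{j-1,in}$. Hence
$$\|y_j\|_{\chi_{H,n}}\le z_{j,n}(H)+z_{j-1,n}(H).$$
The telescoping argument of Appendix B gives (5) with $a=CJ\sqrt B=2^{O(\sqrt\Lambda)}$.

*Recourse.* Identity (10) is no longer available. However, capping removes flow at most half the movement of $z_j$, and each unit of removed flow moves $z_{j-1}$ by at most $2$. By Lemma 1(a),
$$W_{j-1}\le3W_j+2\mathsf E+2\epsilon\rho^j\nu_j .$$
Let $\overline W_j=\max_{j'\ge j}W_{j'}$. The expiry rule gives $\rho^je_j\le2\rho W_{j-1}+u$, and hence $\rho^j\nu_j\le4\rho\overline W_{j-1}+2u$. It follows that
$$\overline W_{j-1}\le6\overline W_j+4\mathsf E+u .$$
Thus $\overline W_0\le C6^J(\mathsf V+\mathsf E)$. Resets triggered by level $j$ move $z_0$ by at most $64\rho^j$. Therefore
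$$\mathsf R\le CJ\rho(\overline W_0+u)\le2^{O(\sqrt\Lambda)}(\mathsf V+\mathsf E).\qquad∎$$

## Appendix E: Proof of Proposition 2

Let $m=q_n|\mathcal D_t|$, and let $m'$ be the number of points used by device $n$. The set of all points belongs to $\mathcal H$, so $\sqrt{m'}\in[\frac12\sqrt m,\frac32\sqrt m]$.

By (5), $|x_n(H)-p_n(H)|\le\frac52A\sqrt m$ for every $H$, and in particular $|m'-m|\le\frac52A\sqrt m$. Therefore
$$\Big|\frac{x_n(H)}{m'}-\frac{p_n(H)}{m}\Big|\le\frac{5A}{\sqrt m}.$$
Integrate over thresholds in $[-G,G]$ and $[-\beta,\beta]$, and take the supremum over $u$. This gives the gradient and Hessian bounds.

For any convex weights, the variance of the vectors $\nabla F_n$ is at most their mean squared distance from $\nabla F$. This gives the stated $\zeta_1$ and $\zeta_2$.

For the last claim we use the standard corrected local step [19]. Write $\mathbf w=\mathbf w^{(k)}$ and $F=F^{(k)}$, and let $e=F-F_n$. Device $n$ sets $\mathbf w^{(k+1)}=\mathbf w+\mathbf s$, where $\mathbf s$ minimizes
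$$F_n(\mathbf w+\mathbf s)+\langle\nabla e(\mathbf w),\mathbf s\rangle+\delta\|\mathbf s\|^2 .$$
Since $\|\nabla^2e\|\le\delta$, comparison with $\mathbf s=0$ gives $F(\mathbf w+\mathbf s)\le F(\mathbf w)-\frac\delta2\|\mathbf s\|^2$. Stationarity of $\mathbf s$ gives $\|\nabla F(\mathbf w+\mathbf s)\|\le3\delta\|\mathbf s\|$. Hence
$$\|\nabla F^{(k)}(\mathbf w^{(k+1)})\|^2\le18\delta\big(F^{(k)}(\mathbf w^{(k)})-F^{(k)}(\mathbf w^{(k+1)})\big).$$
Sum over $k$, using the drift bound and $f\ge0$. ∎
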